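# LOCAL CONVERGENCE OF THE PROXIMAL POINT ALGORITHM FOR SUBANALYTIC MAPPINGS THAT ARE MAXIMALLY COHYPOMONOTONE UP TO CURVATURE

Claude

*Autonomous unpublished manuscript*

Pennanen proved that the proximal point algorithm for $T(x)\ni0$ converges locally when $T^{-1}+\rho I$ is locally maximal monotone and the parameters satisfy $\inf c_k>2\rho$. This paper weakens the underlying inequality in two ways. It need only hold in some Lipschitz Riemannian metric, unknown to the algorithm, and only up to a term of order (residual) × (distance)². The solution set may then be nonconvex and contain no weak Minty solution. Under this inequality and a local maximality condition, the algorithm is shown to converge locally for the same parameters in two cases: when $T$ is a subanalytic mapping in finite dimensions, and when $T$ satisfies a Hölder error bound with exponent greater than $1/2$ in a Hilbert space. Without subanalyticity, the exponent $1/2$ is shown to be insufficient. The results are applied to subanalytic monotone inclusions and analytic convex programs that have been composed with an analytic submersion.

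*Key words.* Proximal point algorithm, local convergence, cohypomonotonicity, subanalytic mappings, multiplier methods.

**1. Introduction.** Let $H$ be a real Hilbert space and $T:H\rightrightarrows H$. The proximal point algorithm (Martinet 1970, Rockafellar 1976a) seeks a solution of

$$(P)\qquad T(x)\ni0$$

by choosing parameters $c_k>0$ and iterating

$$x_k\in(I+c_kT)^{-1}(x_{k-1}),\qquad k=1,2,\dots.\tag{1}$$

The basic local result for nonmonotone $T$ is Theorem 9 of Pennanen (2002). It assumes that $T_\rho=(T^{-1}+\rho I)^{-1}$ is locally maximal monotone, so that nearby points of $\operatorname{gph}T$ satisfy the *cohypomonotonicity* inequality

$$\langle x-x',v-v'\rangle\ge-\rho\|v-v'\|^2.\tag{2}$$

It concludes that a localized form of (1) converges weakly if $\inf c_k>2\rho$, and linearly under a Lipschitzian error bound.

Errors, relaxation and finer rate estimates were later treated by Iusem et al. (2003), Combettes and Pennanen (2004), Rockafellar (2021), and Gorbunov et al. (2023). Inequality (2) itself has been weakened along two lines. One retains it only when $(x',v')=(z,0)$ for certain solutions $z$, called *weak Minty solutions*; see Evens et al. (2023), Alcantara (2026), and, for $\rho=0$, Brito et al. (2026). The other permits larger violations of monotonicity in exchange for metric regularity or subregularity; see Aragón Artacho et al. (2007), Luke and Tam (2025), and Alcantara (2026). For subdifferentials, one can instead use the Łojasiewicz inequality of the objective function (Attouch and Bolte 2009).

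These results leave out a simple class of problems. If $A$ is monotone and $F$ is a smooth submersion, then $T(x)=\nabla F(x)^*A(F(x))$ describes a monotone problem in nonlinear coordinates. Even with polynomial data, such a mapping may have no weak Minty solution, no Lipschitzian error bound, and no potential (Example 11). It does, however, satisfy an inequality of the form

$$\langle x-x',v-v'\rangle_x\ge-\rho\|v-v'\|_x^2-\gamma(\|v\|+\|v'\|)\|x-x'\|^2,\tag{3}$$

in which we also allow the inner product to depend on $x$. Terms like the last one occur in the work of Degiovanni et al. (1985) and Poliquin (1991). State-dependent metrics are standard in contraction analysis (Lohmiller and Slotine 1998).

Our main result is that *under (3) and local maximality, the algorithm converges locally whenever $\inf c_k>2\rho$, provided that either $H$ is finite-dimensional and $\operatorname{gph}T$ is subanalytic, or $T$ has a Hölder error bound with exponent greater than $1/2$.* This extends the convergence assertion of Pennanen's theorem for subanalytic mappings, and its linear convergence assertion for arbitrary ones. When $\gamma=0$ and the metric is constant, his theorem gives weak convergence without either proviso, and ours does not contain that case. For $\gamma>0$, the provisos cannot both be dropped (Example 9).

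The last term of (3) puts a factor $1+C\|x_k-x_{k-1}\|$ into the Fejér inequality. We therefore need the steps to be summable, whereas the classical argument gives only square summability. To obtain summability without an objective function, we use a discrete Stokes formula, which expresses the work of $T$ along the iterates through its circulation around triangles. The main observation is that, for subanalytic $T$, inequality (3) forces this circulation to be small.

Section 2 shows that the iteration is well defined. The circulation inequality is proved in §3 and converted into a length bound in §4. The main theorem and its sharpness are the subject of §5. Composite inclusions and nonlinear programming are treated in §§6 and 7.

**2. Cohypomonotonicity up to curvature.** Throughout, $\bar x$ is a solution of $(P)$, $\mathbb B(x,r)$ is an open ball, and $d_S$ is the distance to a set $S$. A *metric* is a Lipschitz mapping $M$ from a neighborhood of $\bar x$ to the bounded self-adjoint operators on $H$, with $M(\bar x)$ coercive. We write

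$$\langle u,w\rangle_x=\langle M(x)u,w\rangle,\qquad \|u\|_x^2=\langle u,u\rangle_x,\qquad \pi_c(x,v)=x+cv.$$

DEFINITION 1. Let $\rho\ge0$. The mapping $T$ is *$\rho$-cohypomonotone up to curvature* at $\bar x$ if there are a metric, a constant $\gamma\ge0$, and an open neighborhood $U$ of $(\bar x,0)$ such that (3) holds for all pairs of points of $G=\operatorname{gph}T\cap U$. It is *maximally* so if, in addition, $G$ is closed in $U$ and $\pi_{\hat c}:G\to H$ is an open mapping for some $\hat c>2\rho$.

Pennanen's hypothesis implies the maximal version with $M=I$ and $\gamma=0$. Indeed, $\operatorname{gph}T_\rho=\{(x+\rho v,v)\mid v\in T(x)\}$, and by Minty's theorem each $\pi_c$ with $c>0$ maps the graph of a maximal monotone mapping homeomorphically onto $H$.

The definition is unaffected by shrinking $U$. We may thus take $U=X\times Y$, with open balls centered at $\bar x$ and $0$, and assume that $M$ is $\lambda$-Lipschitz on $X$ and $\nu^{-1}\|u\|\le\|u\|_x\le\nu\|u\|$ there. Put $S=T^{-1}(0)\cap X$.

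For two points of $G$, write $\Delta x=x-x'$ and $\Delta v=v-v'$. By (3),

$$\|\Delta x+c\Delta v\|_x^2\ge\|\Delta x\|_x^2+c(c-2\rho)\|\Delta v\|_x^2-2\gamma c(\|v\|+\|v'\|)\|\Delta x\|^2.\tag{4}$$

In particular, $\pi_c$ is injective on $G$ near $(\bar x,0)$ when $c>2\rho$. By invariance of domain, *maximality is therefore automatic if $H=\mathbb R^n$ and $\operatorname{gph}T$ is a topological $n$-manifold near $(\bar x,0)$*. This covers all continuous single-valued $T$.

From here through Theorem 8, $T$ is maximally $\rho$-cohypomonotone up to curvature at $\bar x$. Fix $\underline c\in(2\rho,\hat c]$, put $\theta=1-2\rho/\underline c$, and choose $R>0$ with $8\gamma\nu^2R\le1$. By (4), there is a $C_0\ge1$ such that

$$\|\Delta x\|+c\|\Delta v\|\le C_0\|\Delta x+c\Delta v\|\quad\text{if }c\ge\underline c\text{ and }c\|v\|,\,c\|v'\|<R.\tag{5}$$

A continuation argument now gives resolvents on a ball that does not depend on $c$.

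PROPOSITION 2. *There is an $r>0$ such that, for all $c\ge\underline c$ and $w\in\mathbb B(\bar x,r/C_0)$, the set $\mathbb B(\bar x,r)\cap(I+cT)^{-1}(w)$ consists of one point $x$. With $v=(w-x)/c$, one has $(x,v)\in G$ and*

$$\|x-\bar x\|+c\|v\|\le C_0\|w-\bar x\|.\tag{6}$$

PROOF. Choose $r$ so that $\mathbb B(\bar x,r)\times\mathbb B(0,2r/\underline c)\subset U$ and $2r\hat c/\underline c\le R$. Let

$$G_c=\{(x,v)\in G\mid\|x-\bar x\|<r,\ c\|v\|<2r\}.$$

On $G_c$, inequality (5) holds for every parameter $c'$ between $\hat c$ and $c$. Any solution $x\in\mathbb B(\bar x,r)$ gives a point $(x,v)\in G_c$. Hence (5) proves uniqueness, and comparison with $(\bar x,0)$ proves (6).

Suppose that $\pi_{c'}$ is open on $G_c$ and that $|c''-c'|\le\underline c/(2C_0)$. By (5), $\pi_{c''}\circ\pi_{c'}^{-1}$ differs from the identity by a $\frac12$-Lipschitz mapping on the open set $\pi_{c'}(G_c)$. It is open by the contraction principle, so $\pi_{c''}$ is open on $G_c$. Starting from $\hat c$, we find in finitely many steps that $\pi_c(G_c)$ is open.

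Now let $P_j\in G_c$ and $\pi_c(P_j)\to w\in\mathbb B(\bar x,r/C_0)$. By (5), $\{P_j\}$ converges. Its limit satisfies (6), so it lies in $U$, hence in $G$ and in $G_c$. Thus $\pi_c(G_c)$ meets the connected set $\mathbb B(\bar x,r/C_0)$ in an open and relatively closed subset containing $\bar x$. This proves existence. □

**3. A circulation inequality.** Our additional assumptions involve the error bound

$$(E)\qquad d_S(x)\le\kappa\|v\|^\alpha\quad\text{for all }(x,v)\in G\text{ near }(\bar x,0),$$

where $\kappa>0$ and $\alpha\in(0,1]$. We will require one of the following.

- **(A)** $H=\mathbb R^n$, and $\operatorname{gph}T$ is subanalytic near $(\bar x,0)$.
- **(B)** The error bound $(E)$ holds with $\alpha>1/2$.

Three points $P_i=(x_i,v_i)\in G$, $i=0,1,2$, form a *triple of size $(a,\epsilon)$*, where $a,\epsilon>0$, if $\|x_i-x_j\|\le a$ and $\|v_i\|\le\epsilon$ for all $i,j$. The *circulation* and the *dissipation* of the triple are

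$$\Gamma=\langle x_1-x_0,v_2-v_0\rangle_{x_0}-\langle x_2-x_0,v_1-v_0\rangle_{x_0},$$

$$D=\sum_{i<j}\Big(|\langle x_i-x_j,v_i-v_j\rangle_{x_i}|+\|v_i-v_j\|^2\Big).$$

We recall some facts from Bierstone and Milman (1988) and van den Dries and Miller (1996). Call a set or function *definable* if it is globally subanalytic. Semialgebraic sets and compact subanalytic sets are definable, and so is anything obtained from definable sets by a first-order formula. Moreover:

1. If $f,g$ are continuous definable functions on a compact set and $g^{-1}(0)\subset f^{-1}(0)$, then $|f|\le C|g|^\alpha$ for some $C,\alpha>0$.
2. A bounded definable function $\omega$ on $(0,2]$ with $\omega(0+)=0$ satisfies $|\omega(t)|\le Ct^{\beta_0}$ for some $C,\beta_0>0$.
3. Every closure point of a definable set is the value at $0$ of an analytic arc on $(-1,1)$ that maps $(0,1)$ into the set.

PROPOSITION 3. *Under* (A), *$(E)$ holds for some $\alpha\in(0,1]$. Moreover, there are $C,\beta_0>0$ such that every triple of size $(a,\epsilon)\in(0,1]^2$ in a fixed neighborhood of $(\bar x,0)$ satisfies*

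$$|\Gamma|\le C(a+\epsilon)^{\beta_0}\,(a\epsilon+D/a).\tag{7}$$

PROOF. Intersecting $G$ with a small closed ball about $(\bar x,0)$ gives a compact definable set $G_0$. Fact 1, applied on $G_0$ to $\|v\|$ and the distance from $x$ to $\{z\mid(z,0)\in G_0\}$, gives $(E)$.

Since $M$ need not be definable, we treat its values as variables. Let $Z$ consist of the tuples $(P_0,P_1,P_2,N_0,N_1,N_2,a,\epsilon)$ such that:

- the $P_i\in G_0$ form a triple of size $(a,\epsilon)\in(0,1]^2$;
- the $N_i$ are symmetric matrices with spectra in $[\nu^{-2},\nu^2]$, and $\|N_i-N_j\|\le\lambda a$;
- inequality (3) holds for $(x,v)=P_i$ and all $(x',v')\in G_0$, with $N_i$ in place of $M(x_i)$.

This set is bounded and definable, and it contains the tuples with $N_i=M(x_i)$. Define $\Gamma$ and $D$ on $Z$ by using $N_i$ in place of $M(x_i)$, and let

$$f=\frac{|\Gamma|}{a\epsilon+D/a},\qquad \omega(t)=\sup\{f\mid a+\epsilon\le t\}.$$

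These functions are definable, and they are bounded because $|\Gamma|\le4\nu^2a\epsilon$. By Fact 2, it suffices to prove that $\omega(0+)=0$.

Suppose not. By Fact 3, there are a $\delta>0$ and an analytic arc with $a(0)=\epsilon(0)=0$ that lies in $Z\cap\{f\ge\delta\}$ for parameter values $s>0$. Let $p,q\ge1$ be the orders of $a(s)$ and $\epsilon(s)$ at $0$. The inequality $f\ge\delta$ gives

$$|\Gamma|\ge\delta a\epsilon,\qquad D=O(a^2\epsilon)=O(s^{2p+q}).$$

Expand

$$x_i-x_0=s^p\xi_i+O(s^{p+1}),\qquad v_i-v_0=s^q\zeta_i+O(s^{q+1}),$$

and put $A_1=\langle N_0(0)\xi_1,\zeta_2\rangle$ and $A_2=\langle N_0(0)\xi_2,\zeta_1\rangle$. The lower bound on $|\Gamma|$ shows that $A_1\ne A_2$. In particular, some $\zeta_i$ is nonzero. Since $\|v_i-v_0\|^2\le D$, it follows that $q\ge2p$.

Consider the symmetric bilinear form

$$B\big((x,v),(x',v')\big)=\langle N_0(s)x,v'\rangle+\langle N_0(s)x',v\rangle.$$

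The bound on $D$ and the estimate $N_i-N_0=O(s^p)$ give $B(P_j-P_i,P_j-P_i)=O(s^{2p+q})$ for all $i,j$. By polarization, $B(P_1-P_0,P_2-P_0)=O(s^{2p+q})$. Its coefficient of $s^{p+q}$ must vanish, so

$$A_1+A_2=0.$$

To obtain a second relation, we compare points at different parameter values. Let $h=\pm s^{p+1/2}$ and $\Delta=P_j(s+h)-P_i(s)$. Since $v_j$ is analytic and $O(s^q)$,

$$\Delta=(P_j-P_i)+h\dot P_j+\big(O(h^2),O(h^2s^{q-2})\big),\qquad \dot P_j=\big(O(1),O(s^{q-1})\big).$$

The two components of $\Delta$ are $O(s^p)$ and $O(s^q)$. Using the last condition in the definition of $Z$, together with $q\ge2p$ and $N_i-N_0=O(s^p)$, we get $B(\Delta,\Delta)\ge-Cs^{2p+q}$. On the other hand, expanding and using $h^2s^{q-1}=s^{2p+q}$ gives

$$B(\Delta,\Delta)=2hB(P_j-P_i,\dot P_j)+O(s^{2p+q}).$$

As $h$ can have either sign, $B(P_j-P_i,\dot P_j)=O(s^{p+q-1/2})$. The same bound then holds for

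$$B(P_1-P_0,\dot P_2-\dot P_0)=B(P_2-P_0,\dot P_2)-B(P_2-P_1,\dot P_2)+B(P_0-P_1,\dot P_0).$$

The left side equals $(qA_1+pA_2)s^{p+q-1}+O(s^{p+q})$, so $qA_1+pA_2=0$. Since $q\ne p$, the two relations force $A_1=A_2=0$, a contradiction. □

The next statement is all that will be used of (A) and (B).

COROLLARY 4. *Assume* (A) *or* (B), *and let $\alpha$ be the exponent in $(E)$. There are a $\beta\in(0,\alpha/2]$ and a neighborhood $U_0$ of $(\bar x,0)$ with the following property. For each $\Lambda\ge1$ there is a $C$ such that, for all small $\epsilon>0$, every triple in $U_0$ of size $(a,\Lambda\epsilon)$ with $a\le\Lambda\epsilon^\alpha$ satisfies*

$$|\Gamma|\le C\epsilon^\beta(a\epsilon+D/a).\tag{8}$$

PROOF. Under (A), use (7) and take $\beta=\alpha\min\{\beta_0,1/2\}$. Under (B), take $\beta=\alpha-1/2$ and note that

$$|\Gamma|\le2\nu^2a\sqrt D\le\nu^2a\epsilon^{-1/2}(a\epsilon+D/a).\qquad\square$$

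**4. The length of proximal sequences.** Assume (A) or (B). A finite sequence $(x_k,v_k)\in G$, $k=0,\dots,K$, will be called a *chain* if

$$x_{k-1}-x_k=c_kv_k,\qquad c_k\ge\underline c,\qquad k=1,\dots,K.$$

Put $\ell_k=\|x_k-x_{k-1}\|$ and $e_k=\|v_k\|_{x_k}^2$. We speak of an *$\eta$-chain* if the length $\sum\ell_k$ and all the numbers $\|x_k-\bar x\|$ and $\|v_k\|$ are at most $\eta$.

Below, $\eta\le1$ is decreased finitely many times. The letter $C$ and the $O$-symbols denote constants that depend neither on the chain nor on $\eta$.

The first lemma adapts familiar estimates; compare Brézis and Lions (1978) and Gorbunov et al. (2023).

LEMMA 5. *For every chain and every $z\in S$,*

$$e_k+\theta\|v_k-v_{k-1}\|_{x_k}^2\le e_{k-1}+C\ell_k(e_k+e_{k-1}),\tag{9}$$

$$\|x_k-z\|_z^2+c_k(c_k-2\rho)\|v_k\|_z^2\le\|x_{k-1}-z\|_z^2+2\gamma\ell_k\|x_k-z\|^2.\tag{10}$$

*If $\eta$ is small, every $\eta$-chain satisfies $e_k\le2e_j$ and $\|x_k-z\|\le C\|x_j-z\|$ for $j\le k$.*

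PROOF. Apply (3) to $(x_k,v_k)$ and $(x_{k-1},v_{k-1})$, and multiply by $2/c_k$. This gives

$$\|v_{k-1}\|_{x_k}^2-e_k-(1-2\rho/c_k)\|v_k-v_{k-1}\|_{x_k}^2\ge-2\gamma\ell_k\|v_k\|(\|v_k\|+\|v_{k-1}\|).$$

Since $\|v_{k-1}\|_{x_k}^2\le(1+C\ell_k)e_{k-1}$, we get (9). Inequality (10) is (4) for $(z,0)$ and $(x_k,v_k)$. The last assertion follows by iteration, because $\prod(1+C\ell_k)/(1-C\ell_k)\le2$ for small $\eta$. □

We next bound the distance that can be traveled before the residual is halved.

LEMMA 6. *If $\eta$ is small, every $\eta$-chain with $e_0=\epsilon^2>0$ and $e_k\ge\epsilon^2/4$ for all $k$ has length at most $C\epsilon^{\beta/2}$.*

PROOF. By $(E)$ and Lemma 5, there is a $z\in S$ such that, for all $k$,

$$\|x_k-z\|\le C\epsilon^\alpha,\qquad \epsilon/C\le\|v_k\|\le C\epsilon.$$

Put $t_0=0$, $t_k=c_1+\dots+c_k$, and $L=t_K$. The length of the chain is comparable to $\epsilon L$, and in particular $\epsilon L\le C$. Let

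$$b_k=|e_k-e_{k-1}|+\|v_k-v_{k-1}\|^2+\epsilon^2\ell_k.$$

By (9), $b_k\le C(e_{k-1}-e_k+C\epsilon^2\ell_k)$, so

$$\textstyle\sum_kb_k\le C\epsilon^2.\tag{11}$$

For $t\in(t_{k-1},t_k]$, define

$$v(t)=v_k,\qquad h(t)=t_k-t,\qquad x(t)=x_k+h(t)v_k.$$

Set $v=0$ outside $(0,L]$, and extend $x$ continuously so that $\dot x=-v$ almost everywhere on $\mathbb R$.

*Step 1: A Stokes formula.* Define

$$W(t,t')=\langle x(t)-x(t'),v(t)+v(t')\rangle_z,\qquad w(\tau)=\frac1{2\tau}\int_{\mathbb R}W(t,t+\tau)\,dt,$$

$$\tilde\Gamma_\tau(t)=W(t,t+\tau)+W(t+\tau,t+2\tau)-W(t,t+2\tau).$$

Expansion shows that $\tilde\Gamma_\tau(t)$ is given by the formula for $\Gamma$, applied to the values of $(x(\cdot),v(\cdot))$ at $t,t+\tau,t+2\tau$ with the inner product $\langle\cdot,\cdot\rangle_z$. Integration gives

$$w(\tau)-w(2\tau)=\frac1{4\tau}\int_{\mathbb R}\tilde\Gamma_\tau(t)\,dt.\tag{12}$$

We also have $w(\tau)=\tau^{-1}\int_0^\tau\Phi(s)\,ds$, where $\Phi(s)=\int\langle v(t),v(t+s)\rangle_z\,dt$. The jumps of $v$ are at least $\underline c$ apart, and by (11) their squared norms sum to at most $C\epsilon^2$. Hence, for $0\le s\le\underline c$,

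$$\Phi(0)-\Phi(s)=\tfrac12\int\|v(t+s)-v(t)\|_z^2\,dt\le C\epsilon^2.$$

This estimate and the bound $\|x(t)-x(t')\|\le C\epsilon^\alpha$ provide constants $C_1,C_2>0$ with

$$w(\underline c)\ge\epsilon^2L/C_1-C\epsilon^2,\qquad w(\tau)\le C_2\epsilon^{1+\alpha}L/\tau.\tag{13}$$

Put $\bar\tau=2C_1C_2\epsilon^{\alpha-1}$. We will estimate (12) for $\underline c\le\tau\le\bar\tau$.

*Step 2: Pairs of times.* Let $0<t<t'=t+s\le L$ with $s\ge\underline c$, and let $t\in(t_{j-1},t_j]$ and $t'\in(t_{k-1},t_k]$. Write $h=h(t)$ and $h'=h(t')$, and define

$$b=\sum_{j<i\le k}b_i,\qquad \mathcal E=sb+s^2\epsilon^3,\qquad p=\langle x(t)-x(t'),v_j-v_k\rangle_{x(t)},\qquad\Theta(t,t')=|p|+\mathcal E.$$

We claim that

$$\int_0^{L-s}\Theta(t,t+s)\,dt\le Cs^2\epsilon^2.\tag{14}$$

The main task is to show that $p\ge-C\mathcal E$. If $j=k$, then $p=0$, and (16) and (17) below are trivial. So let $j<k$. Then $h\le s$, $t_{k-1}-t_j\le s$, and $k-j\le2s/\underline c$. For $j\le i\le k$ and $y\in\{x_j,x_k\}$, the definition of $b$, the Cauchy–Schwarz inequality, and the Lipschitz continuity of $M$ give

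$$\|v_j-v_k\|^2\le Csb,\qquad \epsilon^2\|x_i-x_k\|\le b,\qquad \big|\|v_i\|_y^2-\|v_k\|_y^2\big|\le Cb.\tag{15}$$

Also, replacing the base point $x(t)$ by $x_j$ changes $p$ by $O(s^2\epsilon^3)$. We distinguish two overlapping cases, according to the size of $h'$.

Suppose first that $h'\ge\Lambda_0s$, where the constant $\Lambda_0$ is to be chosen. Let $\mu=\max_{j\le i\le k}\|v_i-v_k\|$. For $j\le i<k$,

$$x_i-x_k=d\,v_k+u,\qquad d=t_k-t_i\ge\Lambda_0s,\qquad\|u\|\le s\mu.$$

By (15) and $\|x_i-x_k\|\le Cd\epsilon$, we have $\epsilon\|x_i-x_k\|^2\le Cdb$. Apply (3) at $x_k$, divide by $d$, and use $\rho\le s$, to get

$$\langle v_k,v_i-v_k\rangle_{x_k}\ge-Cb-C\mu^2/\Lambda_0.$$

The identity $2\langle v_k,v_i-v_k\rangle_y=\|v_i\|_y^2-\|v_k\|_y^2-\|v_i-v_k\|_y^2$ and (15) now yield $\mu^2\le Cb+C\mu^2/\Lambda_0$, with $C$ independent of $\Lambda_0$. Fix $\Lambda_0$ so large that

$$\mu^2\le Cb.\tag{16}$$

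Since $x(t)-x(t')=sv_k+O(s\mu)$, the same identity with $y=x_j$ gives $|p|\le C\mathcal E$.

Suppose next that $h'\le(2\Lambda_0+1)s$. Then $\|x_j-x_k\|\le Cs\epsilon$. By (3) and (15), the number $g=\langle x_j-x_k,v_j-v_k\rangle_{x_j}$ satisfies $g\ge-C\mathcal E$. From $x(t)-x(t')=x_j-x_k+hv_j-h'v_k$, we obtain

$$p=g+\frac{h+h'}2\|v_j-v_k\|_{x_j}^2+\frac{h-h'}2\big(\|v_j\|_{x_j}^2-\|v_k\|_{x_j}^2\big)+O(\mathcal E).$$

The third term is $O(\mathcal E)$ by (15). Hence $p\ge-C\mathcal E$ again, and

$$|g|+(1+h+h')\|v_j-v_k\|^2\le C\,\Theta(t,t').\tag{17}$$

In all cases, then, $\Theta\le p+C\mathcal E$. The term $b_i$ occurs in $b$ only when $t\in(t_{i-1}-s,t_{i-1}]$. So (11) and $\epsilon L\le C$ give $\int\mathcal E\,dt\le Cs^2\epsilon^2$. The Lipschitz function $t\mapsto\|x(t)-x(t+s)\|_{x(t)}^2$ takes values in $[0,Cs^2\epsilon^2]$, and its derivative is $-2p+O(s^2\epsilon^3)$ almost everywhere. Thus $\int p\,dt\le Cs^2\epsilon^2$ as well, which proves (14).

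*Step 3: Triples of times.* Let $\underline c\le\tau\le\bar\tau$ and $0<t\le L-2\tau$. Let $\Theta^*$ be the sum of $\Theta$ over the three pairs formed from $t,t+\tau,t+2\tau$. We claim that

$$|\tilde\Gamma_\tau(t)|\le C\epsilon^\beta\Big(\tau\epsilon^2+\frac{\Theta^*}{\tau\epsilon}\Big).\tag{18}$$

The right side dominates any term of order $\epsilon\sqrt{\tau\Theta^*}$, because

$$\epsilon\sqrt{\tau\Theta^*}\le\sqrt{\tau\epsilon}\,\Big(\tau\epsilon^2+\frac{\Theta^*}{\tau\epsilon}\Big),\qquad \tau\epsilon\le C\epsilon^\alpha,\qquad\beta\le\alpha/2.$$

If $h(t+2\tau)\ge2\Lambda_0\tau$, apply (16) to the pair $(t,t+2\tau)$. It gives $|\tilde\Gamma_\tau(t)|\le C\tau\epsilon\mu\le C\epsilon\sqrt{\tau\Theta^*}$, as required.

Otherwise, since $t+h(t)$ is nondecreasing, $h\le C\tau$ at all three times, and (17) applies to all three pairs. The corresponding points $(x-hv,v)$ belong to the chain. They form a triple of size $(C\tau\epsilon,C\epsilon)$ with $D\le C\Theta^*$. By Corollary 4, its circulation $\Gamma$ obeys the bound (18).

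It remains to compare $\Gamma$ with $\tilde\Gamma_\tau(t)$. Moving the base point to $z$ costs $O(\epsilon^\alpha\tau\epsilon^2)$. Moving one vertex by $hv$ changes the circulation by $\pm h\langle v,v'-v''\rangle_z$, where $v',v''$ belong to the other two vertices. By (17), this is at most

$$C\epsilon h\big(\|v-v'\|+\|v-v''\|\big)\le C\epsilon\sqrt{\tau\Theta^*}$$

in absolute value. This proves (18).

*Step 4: Summation over scales.* Outside $(0,L-2\tau]$, the function $\tilde\Gamma_\tau$ vanishes except on a set of measure at most $4\tau$, where it is $O(\tau\epsilon^2)$. Hence (12), (14) and (18) give, for $\underline c\le\tau\le\bar\tau$,

$$|w(\tau)-w(2\tau)|\le C\epsilon^\beta(\epsilon^2L+\epsilon)+C\tau\epsilon^2\le C\epsilon^\beta(\epsilon^2L+\epsilon).$$

Let $J$ be the least nonnegative integer with $2^J\underline c\ge\bar\tau$, so that $J\le C\log(1/\epsilon)$. Summing over $\tau=2^i\underline c$, $0\le i<J$, and using (13), we obtain

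$$\frac{\epsilon^2L}{2C_1}\le C\epsilon^2+C\epsilon^\beta\log(1/\epsilon)\,(\epsilon^2L+\epsilon).$$

Since $\epsilon\le\nu\eta$, the term containing $L$ on the right can be absorbed when $\eta$ is small. This leaves $\epsilon L\le C\epsilon^{\beta/2}$. □

PROPOSITION 7. *If $\eta$ is small, every $\eta$-chain has length at most $C\|v_0\|^{\beta/2}$.*

PROOF. Let $k_0=0$, and let $k_{i+1}$ be the first index $k>k_i$, if any, with $e_k<e_{k_i}/4$. The numbers $\epsilon_i=\sqrt{e_{k_i}}$ satisfy $\epsilon_i\le2^{-i}\nu\|v_0\|$.

If $\epsilon_i=0$, the chain is constant from $k_i$ on, by Lemma 5. Otherwise, by Lemma 6, the part from $k_i$ to $k_{i+1}-1$, or to the end, has length at most $C\epsilon_i^{\beta/2}$. The step leading to $k_{i+1}$ has length at most $C\epsilon_i^\alpha$, since by $(E)$ and Lemma 5 all points from $k_i$ on lie within $C\epsilon_i^\alpha$ of one solution. Summing over $i$ completes the proof. □

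**5. Local convergence without cohypomonotonicity.** The length bound keeps the iterates in the region where Proposition 2 applies.

THEOREM 8. *Let $T$ be maximally $\rho$-cohypomonotone up to curvature at $\bar x$, and assume* (A) *or* (B). *Let $\alpha$ be the exponent in $(E)$. For every $\underline c>2\rho$ there are $r,\delta,\sigma,C>0$ such that, whenever $\|x_0-\bar x\|<\delta$ and $c_k\ge\underline c$ for all $k$, the rule*

$$x_k=\mathbb B(\bar x,r)\cap(I+c_kT)^{-1}(x_{k-1})$$

*defines a unique sequence. This sequence converges strongly to a solution $x^*$ of $(P)$, and*

$$\sum_{k\ge1}\|x_k-x_{k-1}\|\le C\|x_0-\bar x\|^\sigma.$$

*For $k\ge1$,*

$$\|x_k-x^*\|\le Cd_S(x_k),\qquad d_S(x_k)\le C(c_1+\dots+c_k)^{-\alpha}.$$

*Let $d^*$ denote the distance to $S$ in the norm $\|\cdot\|_{x^*}$. If, in addition, $d^*(x)\le\kappa_*\|v\|_{x^*}$ for all $(x,v)\in\operatorname{gph}T$ near $(x^*,0)$, then*

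$$d^*(x_k)\le(1+o(1))\,\frac{\kappa_*}{\sqrt{\kappa_*^2+c_k(c_k-2\rho)}}\;d^*(x_{k-1}).\tag{19}$$

PROOF. We may decrease $\underline c$ so that $\underline c\le\hat c$. Take $r$ from Proposition 2, and take $\eta$ so small that Lemma 5, Proposition 7 and $(E)$ apply to $\eta$-chains. Choose $\delta_1\in(0,r/C_0)$ with $C_0\delta_1\max\{1,1/\underline c\}\le\eta/2$. Write $\delta_0=\|x_0-\bar x\|$ and $v_k=(x_{k-1}-x_k)/c_k$.

If $\delta_0\le\delta_1$, then $x_1$ is defined, and by (6) the single point $(x_1,v_1)$ is an $\eta$-chain. Suppose that $(x_k,v_k)$, $1\le k\le K$, is an $\eta$-chain. By Proposition 7 and (6), its length is at most $C\delta_0^{\beta/2}$. Hence

$$\|x_K-\bar x\|\le C_0\delta_0+C\delta_0^{\beta/2}\le\delta_1,$$

provided $\delta_0$ is below a threshold $\delta$ that does not depend on $K$. Proposition 2 then defines $x_{K+1}$, and (6) bounds each of $\|x_{K+1}-\bar x\|$, $\|v_{K+1}\|$ and $\ell_{K+1}$ by $\eta/2$. Since $\delta_1\le\eta/2$, the extended sequence is again an $\eta$-chain.

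By induction, the whole sequence is defined and has length at most $C\delta_0^{\beta/2}$. It therefore converges to some $x^*\in X$, and $v_k\to0$. As $G$ is closed in $U$, we have $x^*\in S$.

Lemma 5 gives $\|x^*-z\|\le C\|x_k-z\|$ for all $z\in S$, whence $\|x_k-x^*\|\le Cd_S(x_k)$. It also gives

$$(c_1+\dots+c_k)\|v_k\|\le C\sum_{i\le k}c_i\|v_i\|\le C,$$

and the bound on $d_S(x_k)$ follows from $(E)$.

Finally, choose $z_k\in S$ with $\|x_{k-1}-z_k\|_{x^*}\le(1+1/k)\,d^*(x_{k-1})$, which is possible because $S$ is closed in $X$. Then $z_k\to x^*$ and $\ell_k\to0$, so (10) yields

$$d^*(x_k)^2+c_k(c_k-2\rho)\|v_k\|_{x^*}^2\le(1+o(1))\,d^*(x_{k-1})^2.$$

This implies (19). □

Neither the threshold $2\rho$ nor the factor in (19) can be lowered. To see this, let $\kappa_*\ge\rho>0$, and on $H=\mathbb C\simeq\mathbb R^2$ let $T^{-1}$ be multiplication by $-\rho+i\sqrt{\kappa_*^2-\rho^2}$. Then (2) holds, and each step multiplies $|x|$ by exactly the fraction in (19), which equals $1$ at $c_k=2\rho$. For $c_k\equiv\bar c>2\rho$ and large $\kappa_*$, the rate printed in Pennanen (2002, Theorem 9) lies below this value. Its derivation calls for $\bar c-\rho$ in place of $\bar c$ in its last fraction.

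The first power of the residual in (3) is also optimal. The polynomial $T(x)=-x^{2n+1}$ on $\mathbb R$ satisfies (3) with $\rho=0$ and with $\|v\|+\|v'\|$ raised to the power $2n/(2n+1)$. Yet $x_{k-1}=x_k(1-c_kx_k^{2n})$, so for bounded $c_k$ no sequence with $x_0\ne0$ converges to $0$.

The next example shows that (A) cannot be omitted and that (B) cannot be extended to $\alpha=1/2$.

EXAMPLE 9. *For every $\bar c>0$ there is a continuous $T:\mathbb R^2\to\mathbb R^2$ that is maximally $0$-cohypomonotone up to curvature at its only zero $0$ and satisfies $(E)$ with $\alpha=1/2$, but for which no sequence* (1) *with $x_0\ne0$ and $0<c_k\le\bar c$ converges to $0$.*

PROOF. Identify $\mathbb R^2$ with $\mathbb C$. For $s>0$, let $R_s$ be the inverse of the monotone mapping $v\mapsto-iv+s\,\partial|\cdot|(v)$. It vanishes for $|x|\le s$, and otherwise

$$R_s(x)=\frac{s\sqrt{|x|^2-s^2}+i(|x|^2-s^2)}{|x|^2}\,x.$$

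Thus $R_s$ is continuous and monotone, and $|R_s(x)|\le|x|$. With $r_j=2^{-2^j}$ and $\chi=3+2\bar c$, define

$$T(x)=\sum_{j\ge0}r_jR_{r_{j+1}}(x)-\chi|x|^2x=\mu(|x|)\,x.$$

We have $\operatorname{Im}\mu(t)>0$ for all $t>0$, so $0$ is the only zero. If $2r_{j+1}<t\le2r_j$, then $\operatorname{Im}\mu(t)\ge\frac34r_j\ge\frac38t$. Hence $|T(x)|\ge\frac38|x|^2$ on the unit disc, which is $(E)$ with $\alpha=1/2$. On this disc,

$$\langle x-x',T(x)-T(x')\rangle\ge-3\chi\max\{|x|,|x'|\}^2|x-x'|^2\ge-8\chi\big(|T(x)|+|T(x')|\big)|x-x'|^2.$$

This is (3), and maximality follows from continuity.

At $|x|=r_j$, only the terms of the series with index at least $j$ are nonzero. Since $r_{j+1}=r_j^2$,

$$\operatorname{Im}\mu(r_j)\le2r_j,\qquad-\chi r_j^2\le\operatorname{Re}\mu(r_j)\le(2-\chi)r_j^2.$$

Therefore, for large $j$ and all $c\in(0,\bar c]$,

$$|1+c\mu(r_j)|^2-1\le cr_j^2\big(-2+\bar c\chi^2r_j^2\big)<0.$$

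On the disc $3\bar c\chi|x|^2<1$, the mapping $I+cT$ is strictly monotone and commutes with rotations. So $t\mapsto t|1+c\mu(t)|$ is continuous and injective there, and hence increasing. It follows that, for large $j$, every $I+cT$ with $c\in(0,\bar c]$ maps the closed disc of radius $r_j$ into itself. Since $x_{k-1}=(I+c_kT)(x_k)$, a sequence that starts outside this disc never enters it. □

**6. Application to composite inclusions.** Consider

$$T(x)=Q(x)\nabla F(x)^*A(F(x)),\tag{20}$$

where $F:\mathbb R^n\to\mathbb R^d$, $A:\mathbb R^d\rightrightarrows\mathbb R^d$, and $Q(x)$ is symmetric and positive definite. With $Q=I$, this is the composite term in the model of Pennanen (2002, §5). It also describes games with hidden monotone structure, for which Sakos et al. (2023) use a preconditioner built from $F$. With $d=n$ and $Q=(\nabla F^*\nabla F)^{-1}$, it is the vector field $A$ written in new coordinates. Iteration (1) requires no knowledge of the factorization (20).

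PROPOSITION 10. *Let $F$ and $Q$ be analytic near $\bar x$, with $\nabla F(\bar x)$ surjective and $0\in A(F(\bar x))$. Assume that, near $(F(\bar x),0)$, the graph of $A$ is subanalytic and $A_{\rho_0}$ is maximal monotone for some $\rho_0\ge0$. Let $\lambda_0$ be the least eigenvalue of $\nabla F(\bar x)Q(\bar x)\nabla F(\bar x)^*$. Then Theorem 8 applies to* (20) *for every $\rho>\rho_0/\lambda_0$. In particular, the algorithm converges locally whenever $\inf c_k>2\rho_0/\lambda_0$.*

PROOF. Take $M=Q^{-1}$ and put $V=Q\nabla F^*$. As $x\to\bar x$,

$$\|V(x)u\|_x^2\ge(\lambda_0-o(1))\|u\|^2.$$

So each $(x,v)\in\operatorname{gph}T$ near $(\bar x,0)$ has the form $v=V(x)y$ for a unique $y\in A(F(x))$. This $y$ depends continuously on $(x,v)$, and $\|y\|\le C\|v\|$. For two such points, $\Delta v=V(x)\Delta y+O(\|v'\|\|\Delta x\|)$. Hence, on a small enough neighborhood,

$$\langle\Delta x,\Delta v\rangle_x=\langle F(x)-F(x'),\Delta y\rangle+O\big((\|v\|+\|v'\|)\|\Delta x\|^2\big),$$

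$$\langle F(x)-F(x'),\Delta y\rangle\ge-\rho_0\|\Delta y\|^2\ge-\rho\|\Delta v\|_x^2-C\|v'\|^2\|\Delta x\|^2.$$

This proves (3).

Locally, $\operatorname{gph}T$ is the homeomorphic image of $\{(x,y)\mid y\in A(F(x))\}$ under an analytic mapping, so it is subanalytic. By the submersion theorem, the latter set is locally homeomorphic to $\operatorname{gph}A\times\mathbb R^{n-d}$. By Minty's theorem, this is a topological $n$-manifold near the point in question. Maximality follows as noted after (4). □

EXAMPLE 11. Let $Q=I$, $F(x)=(x_1-x_3^2,\,x_2)$, and $A(u)=\|u\|^2(u+Ju)$, where $Ju=(-u_2,u_1)$. The mapping $A$ is monotone, since

$$\langle\nabla A(u)h,h\rangle=2\langle u,h\rangle^2+\langle u+Ju,h\rangle^2.$$

By Proposition 10, the algorithm converges locally near every solution whenever $\inf c_k>0$.

The solutions form the parabola of points $z(s)=(s^2,0,s)$. The mapping $T$ is not a gradient. It is not metrically subregular at any solution, because $\|T(x)\|$ is locally of order $d_S(x)^3$. Moreover, at $x=z(s')+(\delta,-\delta,0)$,

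$$T(x)=4\delta^3(1,0,-2s'),\qquad\langle x-z(s),T(x)\rangle=4\delta^3\big(\delta-(s'-s)^2\big).$$

For $s'\ne s$, the ratio $\langle x-z(s),T(x)\rangle/\|T(x)\|^2$ tends to $-\infty$ as $\delta\downarrow0$. So no solution is a weak Minty solution, for any $\rho$ and on any neighborhood. In particular, (2) fails near every solution.

**7. Application to nonlinear programming.** Consider the problem

$$\text{minimize }f_0(x)\quad\text{subject to}\quad f_i(x)=0\ \ (1\le i\le l),\qquad f_i(x)\le0\ \ (l<i\le m).$$

Write $f=(f_1,\dots,f_m)$, and let $\Pi$ be the projection onto $\mathcal Y=\mathbb R^l\times\mathbb R_+^{m-l}$. The proximal method of multipliers (Rockafellar 1976b) obtains $x_k$ by minimizing

$$\phi_k(x)=f_0(x)+\frac1{2c_k}\|\Pi(y_{k-1}+c_kf(x))\|^2+\frac1{2c_k}\|x-x_{k-1}\|^2,$$

and then sets $y_k=\Pi(y_{k-1}+c_kf(x_k))$.

For general $C^2$ data, Pennanen (2002, Theorem 19) derives local convergence from the strong second-order sufficient condition and linear independence. For analytic programs with hidden convexity, neither condition is needed. The solutions and the multipliers may both be nonisolated.

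COROLLARY 12. *Let $(\bar x,\bar y)$ be a Karush–Kuhn–Tucker pair. Assume that $f_i=g_i\circ F$ near $\bar x$ for $i=0,\dots,m$, where $F$ is analytic, $\nabla F(\bar x)$ is surjective, and the $g_i:\mathbb R^d\to\mathbb R$ are convex and analytic, with $g_1,\dots,g_l$ affine. Then there is a ball $X_0$ about $\bar x$ with the following property. If $\inf c_k>0$ and $(x_0,y_0)$ is close enough to $(\bar x,\bar y)$, then each $\phi_k$ has a unique minimizer $x_k$ over $X_0$, and the resulting sequence $\{(x_k,y_k)\}$ has finite length and converges to a Karush–Kuhn–Tucker pair.*

PROOF. The Karush–Kuhn–Tucker mapping is

$$T(x,y)=\big(\nabla f_0(x)+\nabla f(x)^*y,\ -f(x)+N_{\mathcal Y}(y)\big),$$

where $N_{\mathcal Y}$ is the normal cone mapping. It has the form (20) with $Q=I$ and the submersion $(x,y)\mapsto(F(x),y)$. Here $A$ is the corresponding mapping of the convex program with data $g_i$, which is subanalytic and maximal monotone (Rockafellar 1976b). Proposition 10 gives a convergent proximal sequence $\{(x_k,y_k)\}$, whose length tends to zero as the starting point tends to $(\bar x,\bar y)$.

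For this $T$, relation (1) says that $y_k=\Pi(y_{k-1}+c_kf(x_k))$ and $\nabla\phi_k(x_k)=0$. It remains to show that $x_k$ minimizes $\phi_k$.

Let $X_0$ be a ball about $\bar x$ on which $f_i=g_i\circ F$ and $\nabla F$ is Lipschitz and uniformly surjective. On $X_0$,

$$\phi_k=\psi_k\circ F+\frac1{2c_k}\|\cdot-x_{k-1}\|^2,$$

with $\psi_k$ convex and differentiable. Put $u_k=\nabla\psi_k(F(x_k))$. Stationarity reads $c_k\nabla F(x_k)^*u_k=x_{k-1}-x_k$, so $c_k\|u_k\|\le C\|x_k-x_{k-1}\|$. By convexity of $\psi_k$, for $x\in X_0$,

$$\begin{aligned}\phi_k(x)-\phi_k(x_k)&\ge\langle u_k,F(x)-F(x_k)-\nabla F(x_k)(x-x_k)\rangle+\frac{\|x-x_k\|^2}{2c_k}\\&\ge\frac{1-C\|x_k-x_{k-1}\|}{2c_k}\,\|x-x_k\|^2.\end{aligned}$$

If the starting point is close enough to $(\bar x,\bar y)$, then $x_k\in X_0$ and the last coefficient is positive for every $k$. □
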